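# The Size of Optimism: A Tight Parameter–Regret Trade-off for Value-Based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear bandit, optimism attains regret $\widetilde O(d\sqrt K)$ over $K$ episodes using a $d\times d$ matrix. Randomized value functions act with a few copies of the model, but their standard guarantee is $\widetilde O(d^{3/2}\sqrt K)$. We show that this gap is governed by the size of the value function. Consider any agent that trains a score on its played features and rewards and acts greedily. The architecture, prior, loss and sampler are arbitrary, but the trained score must be describable in $P$ bits. With $A$ actions and adaptively chosen initial states, the best worst-case regret of such an agent is

$$\widetilde\Theta\Big(d\sqrt{K}\cdot\sqrt{1+d\min\{d,\log A\}/P}\Big),$$

provided that $K\ge d^3$, $\min\{d,\log A\}\gtrsim\log K$ and $P\gtrsim d\log^2K$. With many actions, optimal exploration therefore needs $\widetilde\Theta(d^2)$ parameters, although the reward has only $d$. Bootstrapped value iteration (BooVI) attains the bound at every such budget. The lower bound extends to linear Markov decision processes. It also shows that no prior, likelihood or inflation schedule removes the extra $\sqrt d$ from linear Thompson sampling, up to logarithms.

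## 1 Introduction

A value-based reinforcement learning (RL) agent fits a function to its replay buffer and takes the action with the largest fitted value. To explore, that function must reflect uncertainty as well as reward. Two methods for achieving this have been studied closely in linear models.

- Optimism adds an elliptical bonus. It attains the minimax rate $\widetilde O(d\sqrt K)$ in linear bandits [1, 7], and refined versions are minimax optimal in linear Markov decision processes (MDPs) for large $K$ [10]. The bonus has $d^2$ parameters, which is prohibitive for large models.
- Randomization acts on perturbed copies of the model. Examples include Thompson sampling [2, 4], ensemble sampling [12] and randomized value iteration [11, 19]. Their guarantees for general action sets scale as $d^{3/2}\sqrt K$ or worse.

Liu, Cai, Yang and Wang [16] proposed BooVI to obtain the guarantee of the first method with the machinery of the second. It draws $N$ value functions from a posterior and scores each action by an extrapolated order statistic. Their analysis takes $N$ to be a large polynomial in the dimension and the number of steps, whereas their experiments use as few as five draws. At the analyzed value of $N$, the draws are far larger than the matrix they replace. This leads to our question: *how large must a value function be in order to explore as well as optimism?*

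We answer it up to logarithmic factors for linear bandits. Write $D=\min\{d,\log A\}$. Our contribution has two parts.

- **A lower bound for arbitrary function approximators.** Every greedy agent whose trained score has $P$ bits suffers regret $\widetilde\Omega\big(d\sqrt{K(1+dD/(d+P))}\big)$. This covers neural networks, ensembles and learned bonuses, with unlimited training time and memory. For scores built from $N$ linear functions, the bound is $\widetilde\Omega\big(d\sqrt{K(1+D/N)}\big)$, with no restriction on precision.
- **Optimality of BooVI.** With $N\gtrsim\log K$ draws, BooVI matches both bounds. Thus $\widetilde\Theta(D)$ draws are necessary and sufficient to match optimism. The use of a quantile is essential: the *maximum* of polynomially many draws is no better than one draw, up to logarithms.

**More Related Work:** The closest earlier result is that of Hamidi and Bayati [9]. They show that Gaussian linear Thompson sampling needs an inflated posterior, which accounts for the $d^{3/2}$ rate of that algorithm. Our bounds do not depend on how the score is trained, and they allow nonlinear scores.

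Randomized methods can reach $\widetilde O(d\sqrt K)$ on smooth, strongly convex action sets [3], by training on actions that were not played [20], or by solving a design problem over the current action set [8]. See also the recent work [21]. Our results show that any such method must restrict the action sets, leave the class of agents considered here, or use a large score. Kuzborskij et al. [15] sketch the covariance matrix and obtain upper bounds that depend on its spectrum.

The proof borrows several ideas. Hiding a long vector among short ones underlies oracle lower bounds for the diameter of a convex body [6]. A random matrix that is too large to store underlies memory lower bounds in convex optimization [17]. Lemma 5.3 is in the spirit of the random-subspace sampling theorem of Klartag and Regev [14]. We also use Assouad's argument and the Knothe–Rosenblatt coupling. The new step is to build the best action from the part of the parameter that the agent has not yet learned, and to conceal it from every small score.

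## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants, and $d\ge2$ throughout.

**Linear Markov Decision Process.** An episodic MDP with horizon $H$ is linear [13] if a known map $\phi$ into the unit ball of $\mathbb R^d$ satisfies

$$\mathcal P_h(\cdot\,|\,s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,$$

with $\|\mu_h(\mathcal S)\|,\|\theta_h\|\le\sqrt d$. As in [13, 16], there are $A$ actions and the initial state of each episode is arbitrary.

**Linear Bandit.** Our main setting is the case $H=1$ with noisy rewards. A state is a list of $A$ features in the unit ball. In episode $k$, the agent plays a feature $\phi^k=\phi(s^k,a^k)$ and receives $r^k\in[0,1]$ with conditional mean $\langle\phi^k,\theta^*\rangle$. Here $\|\theta^*\|\le\sqrt d$, and every offered action has mean in $[0,1]$. The regret is

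$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[\max_a\langle\phi(s^k,a),\theta^*\rangle-\langle\phi^k,\theta^*\rangle\Big].$$

The environment may choose $s^k$ at random, based on $\theta^*$ and the buffer $\mathcal D^k=\{(\phi^j,r^j)\}_{j<k}$. It does not see the agent's current score. The guarantees of [1, 4] hold in this model. We write $\mathcal R$ for an agent's expected regret, maximized over environments.

## 3 Value-Based Agents

**Definition 3.1 (Greedy Agent).** A greedy agent has a random seed $U$, independent of the environment. Before episode $k$, it chooses a measurable score $Q_k:\mathbb R^d\times[0,1]\to\mathbb R$ as a function of $(U,\mathcal D^k)$. It then plays the smallest label in

$$\operatorname*{argmax}_{a}\;Q_k\big(\phi(s^k,a),u_a^k\big),$$

where the $u^k_a$ are fresh independent uniform variables.

- The agent has *size* $P$ if, for each $k$ and each value of $U$, the score $Q_k$ ranges over at most $2^P$ functions as the buffer varies.
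- The agent has *rank* $N$ if $Q_k(\phi,u)=F_k(W_k\phi,u)$, where $W_k\in\mathbb R^{N\times d}$ and $F_k$ may both depend arbitrarily on $(U,\mathcal D^k)$.

A network with $p$ trained weights of $b$ bits each has size $pb$. Frozen random weights belong to the seed and are not counted. The variables $u_a^k$ allow $\epsilon$-greedy and Boltzmann exploration. Linear Thompson sampling has rank one under any prior, likelihood and approximate sampler. BooVI with $N$ linear draws has rank $N$ under any choice of its parameters.

**Definition 3.2 (Oracle Agent).** An $N$-query agent accesses states only through at most $N$ adaptive queries per episode. A query $w\in\mathbb R^d$ returns the smallest label maximizing $\langle\phi(s^k,a),w\rangle$ in the current state, together with its feature. The agent plays one of the returned actions and is otherwise unrestricted.

Acting on the maximum of $N$ linear draws, as in [11], takes $N$ queries.

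**Bootstrapped Value Iteration.** For $H=1$, with the Gaussian prior and likelihood of [16] and a fixed order statistic, BooVI is the following algorithm.

> **Algorithm 1** BooVI with $N$ draws and extrapolation parameter $\nu$
>
> For $k=1,\dots,K$:
> 1. Set $\Lambda^k=I+\sum_{j<k}\phi^j(\phi^j)^\top$ and $\widehat\theta^k=(\Lambda^k)^{-1}\sum_{j<k}r^j\phi^j$.
> 2. Draw $\omega^1,\dots,\omega^N$ independently from $\mathcal N(\widehat\theta^k,(\Lambda^k)^{-1})$.
> 3. Let $m(\phi)$ be the mean of $\{\langle\phi,\omega^i\rangle\}_{i\le N}$, and let $q(\phi)$ be the $\lceil3N/4\rceil$-th smallest of these values.
> 4. Act greedily on $(1-\nu)m(\phi)+\nu q(\phi)$, clipped to $[0,1]$.

**Remark 3.3 (Role of the Restrictions).** Both restrictions in Definition 3.1 are needed. Feel-Good Thompson sampling [20] acts greedily on one linear function but trains on unplayed actions. The method of [8] trains one linear function on played actions but does not act greedily. Both attain $\widetilde O(d\sqrt K)$.

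## 4 Main Results

The lower bounds concern the following regime.

**Assumption 4.1.** We have $K\ge d^3$ and $D=\min\{d,\log A\}\ge C_0\log K$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.2 (Arbitrary Approximators).** Under Assumption 4.1, every greedy agent of size $P$ satisfies

$$\mathcal R\ge c\,d\sqrt{K\Big(1+\frac{D}{(1+P/d)\log K}\Big)}.$$

**Theorem 4.3 (Linear Draws).** Suppose that Assumption 4.1 holds.

(i) Every greedy agent of rank $N$ satisfies $\mathcal R\ge c\,d\sqrt{K\big(1+D/(N+\log K)\big)}$.

(ii) If $D\ge C_0\log(NK)$, every $N$-query agent satisfies $\mathcal R\ge c\,d\sqrt{KD/\log(NK)}$.

*Proof.* See Section 5 for both theorems. □

For $N=1$, these bounds match the $\widetilde O(d\sqrt{KD})$ guarantee of Thompson sampling [4]. The next result matches part (i) for larger $N$.

**Theorem 4.4 (Regret of BooVI).** Let $d\le K$, $150\log K\le N\le K$ and $\nu=8\sqrt{d\log K}$. Then Algorithm 1 satisfies

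$$\mathcal R\le C\,d\sqrt{K(1+D/N)}\,\log K.$$

The same bound holds when the draws are rounded so that the agent has size $9Nd\log K$.

*Proof.* See Appendix C. □

**Corollary 4.5 (Parameter–Regret Trade-off).** Suppose that Assumption 4.1 holds and $P\ge Cd\log^2K$. Let $\mathcal R^*(P)$ be the infimum of $\mathcal R$ over greedy agents of size $P$. Then

$$\frac{c}{\sqrt{\log K}}\le\frac{\mathcal R^*(P)}{d\sqrt{K(1+dD/P)}}\le C\log^{3/2}K,$$

and BooVI attains the upper bound.

*Proof.* Apply Theorem 4.2, and apply Theorem 4.4 with $N=\min\{K,\lfloor P/(9d\log K)\rfloor\}$. □

**Corollary 4.6 (Linear MDPs).** Let $H\ge2$. Consider an agent for linear MDPs that chooses its first action as in Definition 3.1 or 3.2, but may also train on everything observed at later steps of past episodes. The corresponding bound of Theorem 4.2 or 4.3 holds with an extra factor $H-1$, even with deterministic rewards.

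*Proof.* See Appendix D. □

When $\log A\ge d$, randomized value iteration and BooVI with polylogarithmically many draws therefore have regret $\widetilde\Omega(d^{3/2}H\sqrt K)$. In comparison, the minimax rate is $\widetilde O(d\sqrt{H^3K})$ for large $K$ [10].

## 5 Proof of the Lower Bounds

Each state contains many *decoys* and one *planted* action. The decoys lie close to a hidden subspace on which the reward is constant, so playing them reveals little. The planted action has a higher reward and is regenerated in every episode. A small score cannot encode the subspace, and so it almost always prefers some decoy.

**Notation.** Set

$$n=\lfloor d/2\rfloor-1,\qquad L=\min\{\log A,\,n/200\},\qquad J=\lfloor e^L\rfloor-1.$$

Under Assumption 4.1, both $n$ and $K$ exceed any required constant, $L\ge D/600\ge8\log K$, and $J\ge e^L/2$. For a parameter $\tau\in[n^{-1/2},1]$, set

$$\rho=\sqrt{1-\tau^2},\qquad\lambda=\frac1{20\tau\sqrt K}.$$

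Since $K\ge d^3$, we have $\lambda n\le1/20$. For $y\in\mathbb R^n$, write $[y]=y\,\mathbb 1\{\|y\|\le2\sqrt n\}$. By Lemma E.1, a standard Gaussian vector $g$ satisfies $\mathbb P([g]\ne g)\le e^{-n/2}$.

**Hard Instance.** Fix $M\in\mathbb R^{n\times n}$ with $\|M\|\le3\sqrt n$. Let $\zeta$ be either the uniform law on the unit sphere of $\mathbb R^n$ or the point mass at zero. Draw $\xi$ uniformly from $\{\pm1\}^n$, and define

$$\phi(z,y)=\Big(\frac12,\ \frac z2,\ \frac{y}{10\sqrt n},\ 0\Big),\qquad\theta(\xi)=\big(1,\ -2\lambda\rho M^\top\xi,\ 10\lambda\sqrt n\,\xi,\ 0\big),$$

where at least one zero pads each vector to dimension $d$. We take $\theta^*=\theta(\xi)$. Then $\|\theta^*\|\le2$ and

$$\langle\phi(z,y),\theta^*\rangle=\tfrac12+\lambda\langle\xi,\,y-\rho Mz\rangle.\tag{5.1}$$

In each episode, draw $J$ fresh independent decoys

$$\phi\big(z,\ \rho Mz+\tau[g]\big),\qquad z\sim\zeta,\quad g\sim\mathcal N(0,I_n).$$

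They fill labels $1,\dots,A-1$, with repetitions if necessary. Label $A$ holds the planted action $\phi(z^k,[\gamma^k])$, where $z^k\sim\zeta$ is fresh and $\gamma^k$ is generated as follows.

Let $\pi_k$ be the law on $\{\pm1\}^n$ proportional to the Bernoulli likelihood of the buffer $\mathcal D^k$. For $i=1,\dots,n$, let $p_i$ be the $\pi_k$-probability that coordinate $i$ equals $+1$, given that the earlier coordinates equal $\xi_1,\dots,\xi_{i-1}$. Choose $t_i$ with $\mathbb P(\mathcal N(0,1)>t_i)=p_i$. Using fresh randomness, draw

$$\gamma_i^k\sim\mathcal N(0,1)\ \text{ conditioned on }\ \begin{cases}(t_i,\infty)&\text{if }\xi_i=+1,\\(-\infty,t_i]&\text{if }\xi_i=-1.\end{cases}\tag{5.2}$$

Every offered feature has norm at most one. By (5.1), its mean is within $5\lambda n\le1/4$ of $1/2$ for every sign vector. Rewards are Bernoulli. Thus each value of $\xi$ defines a valid environment.

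**Ideal Run.** In the *ideal run*, the planted action is generated but withheld from the agent. Let $\mathcal E$ be the event that, throughout the ideal run, offering it would change no action and no oracle answer. We couple the real and ideal runs with the same randomness, so they coincide on $\mathcal E$. Probabilities below refer to the ideal run.

Let $\mathcal G_k$ be generated by the seed, the decoys and their variables $u_a^j$ through episode $k$, and the rewards before episode $k$. The first lemma shows that the planted vector looks like noise to the agent but is strongly correlated with the parameter.

**Lemma 5.1 (Planted Action).** Given $\mathcal G_k$, the vector $\gamma^k$ has law $\mathcal N(0,I_n)$. Moreover, $\mathbb E\langle\xi,\gamma^k\rangle\ge n/3$.

**Lemma 5.2 (Regret from Concealment).** If $\mathbb P(\mathcal E^c)\le1/100$, then $\mathcal R\ge n\sqrt K/(200\tau)$.

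*Proof.* See Appendix A for both lemmas. □

**Hitting Probabilities.** It remains to find how small $\tau$ can be. Let $\mu=\zeta\otimes\mathcal N(0,I_n)$, and let $\mu_M$ be the law of $(z,\rho Mz+\tau g)$. Before truncation, these describe the planted action and a decoy, respectively. The next two lemmas show that decoys reach regions that are not too rare under $\mu$. In both, $f$ is a measurable function into $[0,1]$ with $\mu(f)\ge\delta>0$, and $\ell=\log(4/\delta)$.

**Lemma 5.3 (Random Subspace).** Let $\zeta$ be uniform on the sphere, and let $M$ have independent standard Gaussian entries. For every fixed $f$ and $t\ge0$, with probability at least $1-e^{-t}$,

$$\mu_M(f)\ge\exp\big\{-\ell\,(10+8t/n)/\tau^2\big\}.$$

**Lemma 5.4 (Low Rank).** Let $\zeta$ be the point mass at zero and $M=0$. If $f(0,y)$ depends only on the projection of $y$ onto a subspace of dimension at most $N$, then

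$$\mu_M(f)\ge\exp\{-(N+3\ell)/\tau^2\}.$$

*Proof.* See Appendix B for both lemmas. □

The ratio $t/n$ in Lemma 5.3 produces the trade-off. After a union bound over $2^P$ scores, $P$ bits are worth only about $P/d$ linear measurements.

**Concealment from a Score.** Take $\delta=K^{-2}$. For a score $Q$, choose $v_Q$ so that, when $(z,y)\sim\mu$ and $u$ is uniform,

$$\mathbb P\big(Q(\phi(z,y),u)\ge v_Q\big)\ge\delta\ge\mathbb P\big(Q(\phi(z,y),u)>v_Q\big).$$

Put $f_Q(z,y)=\mathbb P_u(Q(\phi(z,y),u)\ge v_Q)$. This function satisfies $\mu(f_Q)\ge\delta$ and does not depend on $M$.

**Lemma 5.5 (Concealment).** For every greedy agent,

$$\mathbb P(\mathcal E^c)\le\frac3K+\mathbb P\big(\mu_M(f_{Q_k})<e^{-L/4}\text{ for some }k\big).$$

*Proof.* Suppose that $\mu_M(f_{Q_k})\ge e^{-L/4}$. The decoys of episode $k$ are independent of $Q_k$. Allowing for truncation, each scores at least $v_{Q_k}$ with probability at least

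$$e^{-L/4}-e^{-n/2}\ge e^{-L/2}.$$

The probability that none does is at most $\exp(-Je^{-L/2})\le\exp(-K^4/2)\le K^{-2}$.

The score $Q_k$ is $\mathcal G_k$-measurable. By Lemma 5.1, the planted action scores above $v_{Q_k}$ with probability at most $\delta+e^{-n/2}\le2K^{-2}$. Outside these two events the planted action is not chosen, because it loses ties. A union bound over $k$ completes the proof. □

*Proof of Theorem 4.2.* Let $\zeta$ be uniform on the sphere, and set

$$t=P\log2+3\log K,\qquad\Gamma=\ell\,(10+8t/n),\qquad\tau^2=\min\{1,\,4\Gamma/L\}.$$

Then $\tau^2\ge1/n$ and $\Gamma\le C(1+P/d)\log K$.

If $\tau=1$, take $M=0$. In this case $\mu_M=\mu$, so every score satisfies $\mu_M(f_Q)\ge K^{-2}\ge e^{-L/4}$.

If $\tau<1$, draw $M$ as in Lemma 5.3. For each seed, at most $K2^P$ scores are available over all episodes. Except with probability $K2^Pe^{-t}=K^{-2}$, all of them satisfy

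$$\mu_M(f_Q)\ge e^{-\Gamma/\tau^2}=e^{-L/4}.$$

Also, $\|M\|\le3\sqrt n$ with probability at least $1/2$. By Fubini's theorem, we can therefore fix $M$ with $\|M\|\le3\sqrt n$ for which the exceptional seeds have probability at most $2K^{-2}$.

In both cases, Lemma 5.5 gives $\mathbb P(\mathcal E^c)\le5/K\le1/100$. Lemma 5.2 then gives

$$\mathcal R\ge\frac{n\sqrt K}{200}\max\Big\{1,\sqrt{\frac L{4\Gamma}}\Big\}\ge c\,d\sqrt{K(1+D/\Gamma)}.\tag{5.3}$$

This is the claimed bound. □

*Proof of Theorem 4.3.* Let $\zeta$ be the point mass at zero and $M=0$.

For (i), take $\delta=K^{-2}$, $\Gamma=N+3\ell$ and $\tau^2=\min\{1,4\Gamma/L\}$. Every score of rank $N$ satisfies $\mu_M(f_Q)\ge e^{-L/4}$. This follows from Lemma 5.4 if $\tau<1$, and from $\mu_M=\mu$ if $\tau=1$. Lemmas 5.5 and 5.2 again give (5.3).

For (ii), take $\delta=1/(NK^2)$, $\Gamma=1+3\ell$ and $\tau^2=4\Gamma/L$. The hypothesis ensures that $\tau<1$. Let $t_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$. By Lemma 5.4 with rank one, for every unit vector $v$, the $y$-coordinate of a decoy lies in

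$$\{y:\langle v,y\rangle\ge t_\delta\}$$

with probability at least $e^{-L/4}-e^{-n/2}\ge e^{-L/2}$. Since $Je^{-L/2}\ge K^4/2$ and $nL\le K$, Lemma E.2 applies. Except with probability $K^{-2}$, the decoys of an episode meet all these halfspaces simultaneously.

The ideal queries in episode $k$ are $\mathcal G_k$-measurable. Each either ties all actions or orders them by $\langle v,y\rangle$ for some unit $v$. By Lemma 5.1, $\mathbb P(\langle v,\gamma^k\rangle>t_\delta)=\delta$. If the decoys meet every halfspace, $[\gamma^k]=\gamma^k$, and none of these exceedances occurs, the planted action changes no answer. Hence

$$\mathbb P(\mathcal E^c)\le K\big(K^{-2}+e^{-n/2}+N\delta\big)\le3/K,$$

and Lemma 5.2 completes the proof. □

## 6 Conclusion

For a greedy agent trained on its own experience, representing uncertainty costs more than representing the reward. With exponentially many actions, a score of size $\widetilde O(d)$ incurs regret $\widetilde\Omega(d^{3/2}\sqrt K)$. Matching optimism requires size $\widetilde\Omega(d^2)$, and the order statistics of BooVI give the optimal interpolation.

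The result has three limitations. First, the lower bound uses initial states that depend on the parameter and the past. It makes no claim for fixed or independent initial states. Second, for $H\ge2$ we prove the lower bound but not a matching upper bound at every size. Third, Theorem 4.2 counts bits, and Theorem 4.3 removes the dependence on precision only for agents built from linear functions.

## A Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* In the ideal run, the seed and all decoys are independent of $\xi$, and the agent learns about $\xi$ only through rewards. Thus $\pi_k$ is the conditional law of $\xi$ given $\mathcal G_k$.

The variables $\gamma^k_{<i}$ depend only on $\pi_k$, $\xi_{<i}$ and fresh randomness. Given $(\mathcal G_k,\xi_{<i},\gamma^k_{<i})$, the sign $\xi_i$ therefore equals $+1$ with probability $p_i$. By (5.2), $\gamma_i^k$ is conditionally standard Gaussian. Applying this for $i=1,\dots,n$ proves the first claim.

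Under the same conditioning,

$$\mathbb E[\xi_i\gamma_i^k\,|\,\mathcal G_k,\xi_{<i},\gamma^k_{<i}]=\sqrt{2/\pi}\,e^{-t_i^2/2}\ge\min\{p_i,1-p_i\},\tag{A.1}$$

because $\min\{p_i,1-p_i\}\le e^{-t_i^2/2}/2$.

Let $\mathbb P_\xi$ be the law, given $\xi$, of the variables generating $\mathcal G_k$. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. The expectation of the right side of (A.1) is the smallest probability of error when guessing $\xi_i$ from $(\mathcal G_k,\xi_{<i})$. Revealing all the other signs can only reduce this error, so

$$\mathbb E\min\{p_i,1-p_i\}\ge\tfrac12\Big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^{(i)}})\Big).\tag{A.2}$$

Let $g^j$ be the truncated Gaussian vector of the decoy played in episode $j$. By (5.1), flipping $\xi_i$ changes that decoy's mean by $2\lambda\tau|g_i^j|$. For $p,q\in[1/4,3/4]$,

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\tfrac{16}3(p-q)^2.$$

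The chain rule and $\|g^j\|^2\le4n$ give

$$\frac1n\sum_{i=1}^n\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^{(i)}})\le\frac{22\lambda^2\tau^2}n\sum_{j<k}\mathbb E\big[\|g^j\|^2\,\big|\,\xi\big]\le88\lambda^2\tau^2K=0.22.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{0.11}<1/3$. Summing (A.1) and (A.2) over $i$ gives $\mathbb E\langle\xi,\gamma^k\rangle\ge n/3$. □

*Proof of Lemma 5.2.* In the ideal run, let $\Delta_k$ be the mean of the planted action minus the mean of the played decoy. By (5.1),

$$\Delta_k=\lambda\Big(\langle\xi,[\gamma^k]\rangle-\rho\langle\xi,Mz^k\rangle-\tau\langle\xi,g^k\rangle\Big),\qquad|\Delta_k|\le10\lambda n.$$

The middle term has mean zero, since $z^k$ is fresh and symmetric. For the first term, Lemma 5.1 and the Cauchy–Schwarz inequality give

$$\mathbb E\langle\xi,[\gamma^k]\rangle\ge n/3-ne^{-n/4}.$$

For the last term, $\langle\xi,g^k\rangle$ is at most the maximum of zero and $J$ variables with law $\mathcal N(0,n)$. Its expectation is therefore at most

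$$\sqrt{2n\log(J+1)}\le\sqrt{2nL}\le n/10.$$

It follows that $\mathbb E\Delta_k\ge\lambda n/5$.

The real regret is always nonnegative, and on $\mathcal E$ it is at least $\sum_k\Delta_k$. Hence

$$\mathbb E\,\mathrm{Regret}(K)\ge\lambda nK\big(1/5-10\,\mathbb P(\mathcal E^c)\big)\ge\frac{\lambda nK}{10}=\frac{n\sqrt K}{200\tau}.$$

This is an average over $\xi$, so the bound holds for some fixed $\xi$. □

## B Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* With $g\sim\mathcal N(0,I_n)$, let

$$B=\{z:\mathbb E f(z,g)\ge\delta/2\}.$$

Since $\delta\le\mu(f)\le\zeta(B)+\delta/2$, we have $\zeta(B)\ge\delta/2$. Write $\mathbb E_B$ for expectation over $z\sim\zeta$ conditioned on $B$. For $z\in B$ and $w\in\mathbb R^n$, define

$$h_z(w)=\mathbb E f(z,\rho w+\tau g)\in(0,1],\qquad\psi_z(w)=\sqrt{2\log(1/h_z(w))}.$$

Let $\Psi(M)=\big(\mathbb E_B\,\psi_z(Mz)^2\big)^{1/2}$. By Jensen's inequality,

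$$\mu_M(f)\ge\zeta(B)\,\mathbb E_B\,h_z(Mz)\ge\exp\{-\ell-\Psi(M)^2/2\}.\tag{B.1}$$

We bound $\Psi(M)$ by Gaussian concentration.

**Lipschitz constant of $\psi_z$:** Differentiating the Gaussian density gives

$$\nabla h_z(w)=\frac\rho\tau\,\mathbb E\big[g\,f(z,\rho w+\tau g)\big].$$

Fix a unit vector $v$ and $s>0$. Apply Jensen's inequality under the law of $g$ reweighted by $f/h_z(w)$. Since $f\le1$,

$$s\,\frac{\mathbb E[\langle v,g\rangle f]}{h_z(w)}\le\log\frac{\mathbb E[e^{s\langle v,g\rangle}f]}{h_z(w)}\le\frac{s^2+\psi_z(w)^2}2.$$

Optimizing over $s$ and $v$ yields $\|\nabla h_z\|\le h_z\psi_z/\tau$. Thus $\|\nabla\psi_z\|\le1/\tau$ wherever $\psi_z>0$. If $\psi_z$ vanishes at some point, then $f(z,\cdot)=1$ almost everywhere and $\psi_z\equiv0$. In either case, $\psi_z$ is $(1/\tau)$-Lipschitz.

**Mean of $\Psi$:** For fixed $z\in B$, the vector $w=Mz$ is standard Gaussian, and so is $\rho w+\tau g$. Therefore $\mathbb Eh_z(w)\ge\delta/2$. Since $h_z\le1$,

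$$\mathbb P\big(\psi_z(w)\le\sqrt{2\ell}\big)=\mathbb P\big(h_z(w)\ge\delta/4\big)\ge\delta/4=e^{-\ell}.$$

Comparing this with the lower-tail bound in Lemma E.1 gives

$$\mathbb E\psi_z(w)\le\sqrt{2\ell}+\sqrt{2\ell}/\tau\le2\sqrt{2\ell}/\tau.$$

The variance of $\psi_z(w)$ is at most $\tau^{-2}$, so $\mathbb E\psi_z(w)^2\le9\ell/\tau^2$. Averaging over $z\in B$ gives $\mathbb E\Psi(M)\le3\sqrt\ell/\tau$.

**Lipschitz constant of $\Psi$:** For a unit vector $v$ and $z\sim\zeta$, the even moments of $\sqrt n\langle v,z\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(n\langle v,z\rangle^2/4)\le\sqrt2$. By Jensen's inequality,

$$\frac n4\,\mathbb E_B\langle v,z\rangle^2\le\log\frac{\sqrt2}{\zeta(B)}\le\ell.$$

That is, $\mathbb E_B[zz^\top]\preceq(4\ell/n)I$. The triangle inequality in $L^2$ now gives

$$|\Psi(M)-\Psi(M')|\le\frac1\tau\Big(\mathbb E_B\|(M-M')z\|^2\Big)^{1/2}\le\frac1\tau\sqrt{\frac{4\ell}n}\,\|M-M'\|_{\mathrm F}.$$

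By Lemma E.1, with probability at least $1-e^{-t}$,

$$\Psi(M)\le\frac{3\sqrt\ell+\sqrt{8\ell t/n}}\tau.$$

On this event, $\Psi(M)^2/2\le\ell(9+8t/n)/\tau^2$. Substituting into (B.1) and using $\tau\le1$ proves the lemma. □

*Proof of Lemma 5.4.* Let $x\in\mathbb R^{N'}$, with $N'\le N$, be the projection on which $f$ depends. It has law $\mathcal N(0,I)$ under $\mu$ and law $\mathcal N(0,\tau^2I)$ under $\mu_M$. The ratio of the second density to the first is

$$\tau^{-N'}\exp\{-(\tau^{-2}-1)\|x\|^2/2\}\ge\exp\{-\|x\|^2/(2\tau^2)\}.$$

By Lemma E.1, $\mu(\|x\|^2>2N+4\ell)\le e^{-\ell}=\delta/4$. Integrating $f$ over the complementary set gives

$$\mu_M(f)\ge\frac{3\delta}4\exp\{-(N+2\ell)/\tau^2\}\ge\exp\{-(N+3\ell)/\tau^2\}.\qquad\square$$

## C Proof of Theorem 4.4

*Proof.* We may assume $K\ge3$. Put $\beta=2\sqrt{d\log K}$, so that $\nu=4\beta$, and let $w_k(\phi)=\|(\Lambda^k)^{-1/2}\phi\|$. By Lemma E.3, except with probability $1/K$,

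$$|\langle\phi,\widehat\theta^k-\theta^*\rangle|\le\beta\,w_k(\phi)\quad\text{for all }k\text{ and }\phi.\tag{C.1}$$

Fix an episode and condition on the buffer and the state. Write $\omega^i=\widehat\theta^k+(\Lambda^k)^{-1/2}g_i$, where the $g_i$ are independent standard Gaussian vectors. Let $G$ be the matrix with rows $g_i^\top$.

For $\phi\ne0$, set $v_\phi=(\Lambda^k)^{-1/2}\phi/w_k(\phi)$. For $\phi=0$, take any unit vector. Let $\bar m_\phi$ and $\bar q_\phi$ be the mean and the $\lceil3N/4\rceil$-th smallest entry of $Gv_\phi$. The score before clipping is

$$\langle\phi,\widehat\theta^k\rangle+w_k(\phi)\,b_\phi,\qquad b_\phi=(1-\nu)\bar m_\phi+\nu\bar q_\phi.$$

**Lower bounding the score of an optimal action:** For a fixed optimal feature $\phi^*$, the entries of $Gv_{\phi^*}$ are independent standard Gaussians. Since $\mathbb P(\mathcal N(0,1)<1/2)<0.6915$, Hoeffding's inequality gives

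$$\mathbb P(\bar q_{\phi^*}<1/2)\le e^{-N/150}\le1/K.$$

Also, $\mathbb P(\bar m_{\phi^*}>1/4)\le e^{-N/32}\le1/K$. Outside these events, $b_{\phi^*}\ge\nu/4=\beta$. By (C.1), the score of $\phi^*$ is then at least its mean reward. Clipping preserves this inequality.

**Upper bounding the score of every action:** At least $N/4$ entries of $Gv_\phi$ are at least $\bar q_\phi$, so $\bar q_\phi\le2\|Gv_\phi\|/\sqrt N$. Also, $|\bar m_\phi|\le\|Gv_\phi\|/\sqrt N$. Hence

$$b_\phi\le3\nu\|Gv_\phi\|/\sqrt N.$$

Apply Lemma E.1 to $\|G\|$ if $D=d$, and to each of the $A$ vectors $Gv_\phi$ otherwise. Except with probability $1/K$, every offered action satisfies

$$\|Gv_\phi\|\le\sqrt N+\sqrt{2D}+\sqrt{2\log K}\le\kappa\sqrt N,\qquad\kappa=2+\sqrt{2D/N}.$$

By (C.1), each score then exceeds the corresponding mean reward by at most $13\beta\kappa\,w_k(\phi)$. Clipping preserves this inequality too.

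On these events, the greedy action has regret at most $13\beta\kappa\,w_k(\phi^k)$. The failure events contribute at most $4$ to the total expected regret. By Lemma E.3 and the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathrm{Regret}(K)\le4+13\beta\kappa\sqrt{2dK\log K}\le C\,d\sqrt{K(1+D/N)}\,\log K.$$

**Rounding:** Replace each coordinate of each draw by the nearest multiple of $K^{-3}$ in $[-K^2,K^2]$. The agent then has size

$$Nd\log_2(2K^5+1)\le9Nd\log K.$$

Under (C.1), each coordinate is Gaussian with variance at most one and mean at most $\sqrt d+\beta$ in absolute value. Since $Nd\le K^2$, the probability that some coordinate leaves the interval in a given episode is $O(1/K)$. Otherwise, rounding changes each score by at most $2\nu\sqrt d\,K^{-3}=O(1/K)$. The bound above therefore increases by $O(1)$. □

## D Proof of Corollary 4.6

*Proof.* Use the hard instance of Section 5 for the initial states. Their features and $\theta^*$ have last coordinate zero. Add two states $s_+$ and $s_-$, with features

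$$\phi(s_+,a)=(e_1+e_d)/2,\qquad\phi(s_-,a)=e_1/2$$

for every action. Every feature satisfies $\langle\phi,2e_1\rangle=1$.

At step one, the reward is zero. The next state is $s_+$ with probability $\langle\phi,\theta^*\rangle$ and $s_-$ with probability $\langle\phi,2e_1-\theta^*\rangle$.

At each later step, the reward is $\langle\phi,2e_d\rangle$. The next state is $s_+$ with probability $\langle\phi,2e_d\rangle$ and $s_-$ with probability $\langle\phi,2e_1-2e_d\rangle$.

This is a linear MDP with deterministic rewards, and all its parameter vectors have norm at most $4\le\sqrt d$. An episode reveals one Bernoulli variable with mean $\langle\phi^k,\theta^*\rangle$, and its return is $H-1$ times that variable. The agent therefore induces a bandit agent with the same size, rank or number of queries. Its regret in the MDP is $H-1$ times the regret of that bandit agent. □

## E Supporting Lemmas

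**Lemma E.1 (Gaussian Concentration; Theorems 2.26 and 6.1 in [18]).** Let $g$ be a standard Gaussian vector, and let $F$ be $b$-Lipschitz. Then $F(g)-\mathbb EF(g)$ is sub-Gaussian with parameter $b$. In particular, its variance is at most $b^2$, and each of its tails at level $x\ge0$ has probability at most $e^{-x^2/(2b^2)}$. Consequently, for $g\in\mathbb R^n$,

$$\mathbb P(\|g\|>\sqrt n+x)\le e^{-x^2/2}.$$

Also, an $N\times d$ standard Gaussian matrix $G$ satisfies

$$\mathbb P(\|G\|>\sqrt N+\sqrt d+x)\le e^{-x^2/2}.$$

**Lemma E.2 (Random Nets; [5]).** Fix a distribution on $\mathbb R^n$ and $\epsilon,p\in(0,1/2)$. If

$$J\ge C\epsilon^{-1}\big(n\log(1/\epsilon)+\log(1/p)\big),$$

then, with probability at least $1-p$, a set of $J$ independent samples meets every halfspace of probability at least $\epsilon$.

**Lemma E.3 (Theorem 2 and Lemmas 10–11 in [1]).** In the linear bandit of Section 2, with probability at least $1-1/K$, for all $k\le K$,

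$$\big\|(\Lambda^k)^{1/2}(\widehat\theta^k-\theta^*)\big\|\le\sqrt d+\tfrac12\sqrt{2\log K+d\log(1+K/d)}.$$

For $d\ge2$ and $K\ge3$, the right side is at most $2\sqrt{d\log K}$. Moreover, every run satisfies

$$\sum_{k=1}^K(\phi^k)^\top(\Lambda^k)^{-1}\phi^k\le2d\log(1+K/d)\le2d\log K.$$
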